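# Completing one entry of a sparsely observed matrix with pruned walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of a sparsely observed low-rank matrix must be read to predict one of its entries. Each of the $n$ rows has $d=O(1)$ noisy observations on average, and an observation acts on the latent factors through a random matrix $K$. Let $s_*$ be the moment at which $d^m\,\mathbb E\|K_1\cdots K_m\|^{s}$ passes from exponential growth to exponential decay. If $s_*>4$, beating the trivial prediction takes time $n^{s_*/(2s_*-4)+o(1)}$. More generally, preprocessing time $P$ and time $T\le P$ per entry trade off along the curve $PT^{1-4/s_*}=n^{1+o(1)}$. If $s_*\le4$, then $n^{1-o(1)}$ rows must be read. The algorithm carries matrix loads along paths, abandons paths whose loads decay at the wrong rate, and compares the resulting sparse signatures. The lower bounds are unconditional and cover all adaptive algorithms. The results hold for every fixed rank and include synchronization over finite groups.

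## 1 Introduction

Consider an $n\times n$ matrix $M_{uv}=\langle\xi_u,\xi_v\rangle$ of fixed rank $r$, with noisy observations at about $d$ random positions in each row. This is a basic model of collaborative filtering, of clustering from pairwise judgments, and of synchronization. Spectral and message passing methods estimate $M$ after reading all the data. Often only a few entries are wanted, and one would like to pay much less than $n$ for them.

We study the balanced case, in which a row by itself says nothing about its latent vector. All information about $M_{uv}$ then travels along paths of observations between $u$ and $v$. By the birthday paradox, finding one such path takes about $\sqrt n$ queries. Under noise one path is not enough. For binary observations with a small error rate $\epsilon$, the cost of the corresponding testing problem is known to be $n^{1/2+\Theta(\epsilon)}$ (Chiplunkar et al., 2018).

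This leaves open the exponent of matrix completion, the noise levels at which it is below one, and the value of preprocessing. Two difficulties arise. Observations differ in quality, so an algorithm gains by choosing its next query according to the values it has seen. In rank above one, the quality of a path is not even determined by the qualities of its edges.

We show that a single function answers all three questions. An observation transmits the latent vector through an $r\times r$ matrix $K$. For independent copies $K_i$, put

$$\Lambda(s)=d\lim_{m\to\infty}\big(\mathbb E\|K_1\cdots K_m\|^s\big)^{1/m}.\tag{1}$$

Apart from one degenerate case, prediction in time $n^{1-\Omega(1)}$ is possible exactly when $\Lambda(4)>1$. The root of $\Lambda(s)=1$ then determines the whole trade-off between preprocessing and prediction.

## 2 Related work

Matrix completion from $O(n)$ entries was analyzed by Keshavan et al. (2010) and Bordenave et al. (2023). Heimlicher et al. (2012) introduced the closely related labelled block model. Borgs et al. (2017) compare rows through products of observations along paths. These works read the entire input. The sublinear recommendation algorithm of Tang (2019) needs the relevant singular values to be comparable to the Frobenius norm, which fails here by a polynomial factor.

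The closest lower bound is the $n^{1/2+\Omega(\epsilon)}$ bound of Chiplunkar et al. (2018) for noisy parities on random regular graphs; see also Yoshida (2011). Clustering oracles for well-clustered graphs have a product of preprocessing and query time of $n^{1+O(\epsilon)}$, or slightly more (Gluch et al., 2021; Kapralov et al., 2026). Shen et al. (2026) prove a space–time lower bound for random walk queries. A preprint of Wan and Xu (2026) concerns a threshold at which noise breaks the birthday scale. We have not been able to compare it with our results in detail, and we claim no priority for rank one with equally reliable observations. We know of no earlier exact exponent for unequal reliabilities or non-commuting $K$.

Our algorithm uses sparse signatures made of loads carried along walks, with inner products taken through anchor vertices. Choromanski (2023) used this device to estimate graph kernels. Our second moment calculation on trees is of the Kesten–Stigum (1966) type. The induction in Section 4.3 is related to the Fourier growth arguments of Kapralov and Krachun (2019) and Girish et al. (2021).

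## 3 Pruned signatures

### 3.1 The cost of an entry

#### 3.1.1 Preliminaries

The latent vectors $\xi_1,\dots,\xi_n\in\mathbb R^r$ are independent with law $\pi$. They have mean zero, identity covariance and norm at most $B$. The observed positions form an independent Erdős–Rényi graph $G$ with edge probability $p=d/n$.

Let $\mu$ be a mean-zero law on $r\times r$ matrices, invariant under transposition, with $1+\xi^\top K\xi'\ge0$ on the supports. Given the latent vectors, the edges carry independent observations $K_{uv}=K_{vu}^\top$ with law

$$(1+\xi_u^\top K\xi_v)\,\mu(dK).\tag{2}$$

Thus we identify a rating with its likelihood ratio. This covers every symmetric rating model with finitely many types in which all types have the same marginal rating distribution. One takes for $\xi$ an orthonormal basis of the mean-zero functions of the type.

Suppose $\xi_v$ is independent of the past. Then $K_{uv}$ has law $\mu$, whatever $\xi_u$ is. Given $\xi_u$ and $K_{uv}$, the vector $\xi_v$ has law

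$$(1+\xi_u^\top K_{uv}\xi)\,\pi(d\xi),\qquad\text{with mean }K_{uv}^\top\xi_u.\tag{3}$$

This transition preserves $\pi$, so $\|K\|\le1$. Hence $\Lambda$ is nonincreasing. By submultiplicativity, the limit in (1) exists and is an infimum.

A *query* returns all observations in one row. An *$(a,b)$-predictor* first makes at most $n^a$ adaptive queries and stores a state. A call on a pair $(u,v)$ reads this state, makes at most $n^b$ further queries, and returns $\hat M_{uv}$. Errors are averaged over the data, the coins and a uniform pair $u\ne v$. The trivial prediction $0$ has mean squared error $r$.

The model and the exponents are fixed, and the constants $c,C>0$ may depend on them. The letter $L$ denotes a fixed power of $\log n$ that may change from line to line. "With high probability" means with probability $1-o(1)$. Arithmetic on reals has unit cost.

#### 3.1.2 The trade-off

The following theorem is proved in Section 4.

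**Theorem 3.1.** *Let $a,b\in(0,1)$, $s\ge4$ and $\gamma=1-4/s$.*

*(i) If $\Lambda(s)>1$ and $\max(a,b)+\gamma b>1$, there is an $(a,b)$-predictor with mean squared error at most $r-c$ for large $n$. Its two phases run in time $O(n^a)$ and $O(n^b)$.*

*(ii) If $\Lambda(s)<1$ and $\max(a,b)+\gamma b<1$, every $(a,b)$-predictor has mean squared error at least $r-o(1)$. More generally, its error for any bounded target $f(\xi_u,\xi_v)$ is at least $\operatorname{Var}f-o(1)$.*

**Corollary 3.2.** *Suppose $\Lambda(s)=1$ has at most one solution in $[4,\infty)$, and let $s_*=\inf\{s\ge4:\Lambda(s)<1\}\in[4,\infty]$. The boundary between possible and impossible exponents is*

$$\max(a,b)+(1-4/s_*)\,b=1.$$

*If $\Lambda(4)>1$, one entry without preprocessing costs $n^{s_*/(2s_*-4)+o(1)}$, where the exponent is $1/2$ for $s_*=\infty$. Otherwise it costs at least $n^{1-o(1)}$.*

*Proof.* We have $\Lambda>1$ on $[4,s_*)$ and $\Lambda<1$ on $(s_*,\infty)$. Jensen's inequality gives $\Lambda(s)/d\ge(\Lambda(4)/d)^{s/4}$, so $s_*>4$ exactly when $\Lambda(4)>1$. Apply the theorem with $s\to s_*$. To dispense with preprocessing, take $a=b$ and perform it inside the call.

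It remains to prove the lower bound when $s_*=\infty$. Let $\max(a,b)+b<1$. With high probability, preprocessing sees neither $u$ nor $v$, and the call finds no new edge between two vertices already seen. Then $u$ and $v$ lie in distinct tree components of the exposed graph, and their posterior is $\pi\otimes\pi$. ∎

### 3.2 From paths to predictions

We now work under the assumptions of part (i). If $b\ge a$, we can run a preprocessing phase of exponent $b$ inside each call. We may therefore assume $b<a$ and $\delta:=a+\gamma b-1>0$. Lowering both exponents slightly makes room for factors $L$.

#### 3.2.1 Choosing the paths

For a word $w=(K_1,\dots,K_m)$, write $K_w=K_1\cdots K_m$. For a set $\mathcal W$ of such words, define

$$\nu=d^m\mu^{m}(\mathcal W),\qquad \mathcal E(X)=d^m\,\mathbb E\big[1_{\mathcal W}(w)K_wXK_w^\top\big].$$

Let $\rho$ be the operator norm of $\mathcal E$ for the Frobenius inner product. Over $m$ steps, $\nu$ is the growth of the cost and $\rho$ is the growth of the signal.

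**Lemma 3.3.** *There are $m$ and $\mathcal W$ with $\nu>1$ and $\rho\ge\nu^{1-2/s}$.*

*Proof.* We have $d^m\mathbb E\|K_w\|^s\ge\Lambda(s)^m$. Words with $\|K_w\|^s\le d^{-m}/2$ contribute at most $1/2$. The others fall into $O(m)$ classes $\{\theta<\|K_w\|^2\le2\theta\}$. One class $\mathcal W$ therefore satisfies $\nu(2\theta)^{s/2}\ge c\Lambda(s)^m/m$. For large $m$ this gives $\nu>1$ and $\theta\ge r\nu^{-2/s}$. Finally, $\rho\ge\langle I,\mathcal E(I)\rangle/r\ge\nu\theta/r$. ∎

Let $\mathcal W^\top$ consist of the reversed words $(K_m^\top,\dots,K_1^\top)$. Its map is the adjoint $\mathcal E^*$. We alternate between the two sets, because $\mathcal E\mathcal E^*$ is self-adjoint and the norms of its powers multiply exactly.

#### 3.2.2 Growing a signature

Let $j$ be the largest integer with $\nu^{2j}\le n^b$, and put

$$\ell=2mj,\quad T=\nu^{2j},\quad S=\rho^{2j},\quad k=\lceil n^{a-b}\rceil,\quad R=\lceil1/\delta\rceil.$$

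Lemma 3.3 gives

$$\eta:=n/(kS^2)\le Cn^{-\delta}.\tag{4}$$

Reserve $R+1$ disjoint groups of *anchors*. Each group consists of $r^2$ layers of $n_1=\lfloor n/\log n\rfloor$ vertices. The other vertices form the *core*. Let $n_0$ be the size of the core minus $n_1$. Successive runs of the next algorithm share one list of placed vertices, so their trees are disjoint.

> **Algorithm 1: the signature of a root $v$**
>
> 1. Place $v$, with load $K_{v\to v}=I$.
> 2. For $t=1,\dots,\ell$, query each surviving vertex $x$ of depth $t-1$ in turn.
>    - Its children are its neighbors among the first $n_0$ unplaced core vertices. Place each child $x'$, with load $K_{v\to x'}=K_{v\to x}K_{xx'}$.
>    - If $t=im$, a child survives only if its last $m$ observations form a word of $\mathcal W$ (for odd $i$) or $\mathcal W^\top$ (for even $i$). At other depths all children survive.
> 3. Return $\phi_v(x)=K_{v\to x}/S$ at survivors of depth $\ell$, and $0$ elsewhere.

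For a matrix-valued function $\phi$ on the core, write

$$\|\phi\|^2=\sum_x\|\phi(x)\|_F^2,\qquad\Psi(\phi)=\sum_x\phi(x)\xi_x .$$

The vector $\Psi(\phi_v)$ is correlated with $\xi_v$. It cannot be computed, but inner products of such vectors can be estimated.

#### 3.2.3 Comparing signatures through anchors

Let $\mathcal A$ be the span of all products of at least two matrices from the support of $\mu$. It is closed under products and transposition. Products of lengths $2,\dots,r^2+1$ already span it, since once one length adds nothing, no later length does. Hence the positive semidefinite map

$$\mathcal C(X)=\sum_{t=2}^{r^2+1}\mathbb E_{w\sim\mu^t}\big[\langle X,K_w\rangle K_w\big]$$

has range $\mathcal A$. For $\mathcal A$-valued $\phi,\phi'$ and the anchor group $i$, define

$$\hat B_i(\phi,\phi')=\sum_{t=2}^{r^2+1}\frac1{p^tn_1^{t-1}}\sum_{x\ne x'}\sum_{w}\big\langle\mathcal C^{+}\big(\phi(x)^\top\phi'(x')\big),K_w\big\rangle .$$

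Here $\mathcal C^+$ is the pseudoinverse, and $w$ runs over the paths of $G$ from $x$ to $x'$ through layers $1,\dots,t-1$ of the group, in that order.

#### 3.2.4 Spreading a signature over landmarks

The error of $\hat B_i$ scales with the norms of its arguments. Preprocessing builds a function of very small norm whose image under $\Psi$ still has constant size.

> **Algorithm 2: the predictor**
>
> *Preprocessing.* Compute signatures $\phi_1,\dots,\phi_k$, each rooted at the first unplaced core vertex. Replace by zero any with $\|\phi_i\|^2>(\log n)/S$. With independent standard Gaussians $g_i$, set
> $$z_0=k^{-1/2}\sum_ig_i\phi_i,\qquad z_t=\frac1k\sum_i\hat B_t(\phi_i,z_{t-1})\,\phi_i\quad(t=1,\dots,R).$$
> Store $z_R$ and the placed vertices.
>
> *Call on $(u,v)$.* If either vertex is an anchor or already placed, return $0$. Otherwise place both for the duration of the call, compute $\phi_u$ and $\phi_v$, and return
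> $$c_0\,\chi\big(\hat B_{R+1}(\phi_u,z_R)\big)\,\chi\big(\hat B_{R+1}(\phi_v,z_R)\big),$$
> where $\chi$ clips to $[-C_0,C_0]$. The constants $c_0,C_0$ are chosen in Section 4.1.

**Running time.** A tree has expected size $O(T)$. We abort and return $0$ if preprocessing places more than $kT\log n$ vertices, a call places more than $T\log n$, or a degree above $\log n$ is met. This has probability $o(1)$. We keep $z_t$ and the placed vertices in search trees. To evaluate $\hat B_i(\phi,z)$, we enumerate the anchor paths leaving the support of $\phi$. The two phases take time $LkT$ and $LT$.

## 4 Theoretical results

### 4.1 Pruned signatures give a nontrivial predictor

Algorithm 1 uses each pair of vertices at most once, and $G$ is independent of the latent vectors. So, up to an event of probability $o(1)$, its $k+2$ trees can be coupled with independent pruned Galton–Watson trees. These have offspring law $\mathrm{Bin}(n_0,p)$, independent observations of law $\mu$, and latent vectors generated by (3). The mean offspring $d'=n_0p$ satisfies $c\le(d'/d)^\ell\le1$.

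**Lemma 4.1.** *On such a tree, $\mathbb E\|\phi_v\|^2\le C/S$ and $\mathbb E|\Psi(\phi_v)|^2\le C$. Moreover, $\mathbb E[\Psi(\phi_v)\mid\xi_v]=D\xi_v$, where $D\succeq0$ and $c\le\|D\|\le C$.*

*Proof.* The map $\mathcal F=(\mathcal E\mathcal E^*)^j$ has norm $S$, and $\mathcal F(X)=d^\ell\,\mathbb E[1_{\{w\text{ survives}\}}K_wXK_w^\top]$. Therefore

$$S\le d^\ell\,\mathbb E\big[1_{\{w\text{ survives}\}}\|K_w\|^2\big]\le\operatorname{tr}\mathcal F(I)\le rS.\tag{5}$$

By (3), $D=(d'/d)^\ell\mathcal F(I)/S$. Also $\mathbb E\|\phi_v\|^2=\operatorname{tr}D/S$. This proves all claims except the second moment of $\Psi$.

On any stretch of $t$ consecutive steps, the expected sum of squared load norms over surviving paths is at most $C\rho^{t/m}$. To see this, drop the incomplete double blocks at both ends and apply (5) to the rest.

Now group pairs of leaves by their last common ancestor $x$, of depth $t$. The case $t=\ell$ contributes at most $C/S$. For $t<\ell$, condition on the path to $x$ and on $\xi_x$. The subtrees of distinct children are independent, and the expected number of ordered pairs of children is at most $d'^2$. The contribution of $x$ is thus at most $S^{-2}|K_{v\to x}D_x\xi_x|^2$, where $D_x$ is the expected sum of $K_{x\to x'}K_{x\to x'}^\top$ over surviving leaves $x'$ below $x$. Depth $t$ contributes at most

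$$CS^{-2}\rho^{t/m}\rho^{2(\ell-t)/m}=C\rho^{-t/m},$$

which is summable. ∎

**Lemma 4.2.** *Condition on all data that do not involve anchor group $i$. For fixed $\mathcal A$-valued $\phi,\phi'$,*

$$\mathbb E\big(\hat B_i(\phi,\phi')-\langle\Psi(\phi),\Psi(\phi')\rangle\big)^2\le Ln\|\phi\|^2\|\phi'\|^2 .$$

*Proof.* After the anchors' latent vectors are integrated out, the word on a path from $x$ to $x'$ has density $1+\xi_x^\top K_w\xi_{x'}$ with respect to $\mu^t$. Since $\mu$ has mean zero, the terms for $(x,x')$ have total mean

$$\big\langle\mathcal C^+(\phi(x)^\top\phi'(x')),\ \mathcal C(\xi_x\xi_{x'}^\top)\big\rangle=\langle\phi(x)\xi_x,\ \phi'(x')\xi_{x'}\rangle .$$

Omitting $x=x'$ causes a bias of at most $B^2\|\phi\|\|\phi'\|$.

Two potential paths with no common anchor give independent terms. If they share an anchor, their union is connected. Suppose the union has $i'$ anchors and $j'\in\{2,3,4\}$ distinct endpoints. It then has at least $i'+j'-1$ edges, so for given endpoints the expected number of such pairs in $G$ is $O(n^{1-j'})$.

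The two normalizing factors multiply to at most $Ln^2$. By Cauchy–Schwarz, the products of the four endpoint norms sum to at most $Cn^{j'-2}\|\phi\|^2\|\phi'\|^2$. Multiplying these three bounds controls the variance. ∎

*Proof of Theorem 3.1(i).* Write $\Psi_i=\Psi(\phi_i)$ and $\hat\Sigma=k^{-1}\sum_i\Psi_i\Psi_i^\top$. With high probability, $\operatorname{tr}\hat\Sigma\le L$, $|\Psi(z_0)|\le L$ and $\|z_0\|^2\le L/S$.

In round $t$, let $\epsilon_i=\hat B_t(\phi_i,z_{t-1})-\langle\Psi_i,\Psi(z_{t-1})\rangle$. Then

$$\Psi(z_t)-\hat\Sigma\,\Psi(z_{t-1})=k^{-1}\sum_i\epsilon_i\Psi_i .$$

Coordinate $l$ of this vector is the error of $\hat B_t$ on the pair $(k^{-1}\sum_i\Psi_{i,l}\phi_i,\ z_{t-1})$. The $\phi_i$ have disjoint supports, so Lemma 4.2 gives the conditional bounds

$$\mathbb E\big|\Psi(z_t)-\hat\Sigma\Psi(z_{t-1})\big|^2\le L\eta S\|z_{t-1}\|^2,\qquad 
\mathbb E\|z_t\|^2\le\frac{L|\Psi(z_{t-1})|^2}{kS}+L\eta\|z_{t-1}\|^2 .$$

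Apply Markov's inequality in each of the $R$ rounds, and use (4). With high probability,

$$\|z_R\|^2\le L/(kS),\qquad|\Psi(z_R)-e|\le L\sqrt\eta,\qquad\text{where }e=\hat\Sigma^R\Psi(z_0).$$

A last application of Lemma 4.2 shows that $\hat B_{R+1}(\phi_u,z_R)-\langle\Psi(\phi_u),e\rangle\to0$ in probability. The same holds for $v$.

The trees of $u$ and $v$ are independent of each other and of $e$. Hence

$$\mathbb E[M_{uv}\hat M_{uv}]=c_0\,\mathbb E|h(e)|^2+o(1),\qquad h(e)=\mathbb E\big[\xi_u\,\chi(\langle\Psi(\phi_u),e\rangle)\mid e\big].$$

Lemma 4.1 gives $|h(e)-De|\le C|e|^2/C_0$.

Let $e_0$ be a top unit eigenvector of $D$. Then $\mathbb E|\langle\Psi(\phi_v),e_0\rangle|\ge\|D\|/B$. Discarding a landmark has probability $o(1)$, so by Cauchy–Schwarz it changes this mean by $o(1)$. Chebyshev's inequality for the average of $|\langle\Psi_i,e_0\rangle|$ now shows that $e_0^\top\hat\Sigma e_0\ge c$ with high probability. Also $\|\hat\Sigma\|\le C$ with probability at least $1/2$.

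Given the landmarks and their latent vectors, $e$ is Gaussian with covariance $\hat\Sigma^{2R+1}$, and $e_0^\top\hat\Sigma^{2R+1}e_0\ge(e_0^\top\hat\Sigma e_0)^{2R+1}$. So with probability bounded below, both $|e|\le C$ and $|De|\ge c$. For large $C_0$ this gives $\mathbb E|h(e)|^2\ge c$. The mean squared error is at most $r-2c_0c+c_0^2C_0^4+o(1)$, and we take $c_0$ small. ∎

### 4.2 The lower bound follows from a change of measure

From now on $\Lambda(s)<1$, and $\alpha=s/2\ge2$. Take any adaptive algorithm and a set $\mathcal S$ of *pinned* vertices, chosen independently of the data. Let $\mathbb P$ be the joint law of the coins, $\mathcal S$, $G$, the pinned latent vectors and the observations read. Let $\mathbb Q$ be this law when all observations are instead independent samples of $\mu$, independent of the latent vectors.

**Proposition 4.3.** *Suppose that $|\mathcal S|$ plus the number of queries is at most $Q/(2\log n)$. Let $\Delta\ge1$ be an integer with $pQ\Delta^\gamma\le n^{-\delta}$, for a fixed $\delta>0$. Then every event $\mathcal X$ satisfies*

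$$\mathbb P(\mathcal X)\le o(1)+e^{L\mathcal K}\sqrt{\mathbb Q(\mathcal X)},\qquad\mathcal K=n^{-\delta/(2s)}|\mathcal S|+Q/\Delta+1 .$$

*Proof of Theorem 3.1(ii).* Center $f$ and clip the predictions $\hat f$ to $[-\|f\|_\infty,\|f\|_\infty]$. If the claim fails, then $\mathbb E[\hat ff]\ge\epsilon_0>0$ along a subsequence.

Put $a'=\max(a,b)+2\delta$ and $k=\lceil n^{a'-b}\rceil$. Run the preprocessing, followed by calls on $k$ uniformly random disjoint pairs, and pin these $2k$ vertices. Let $\mathcal X$ be the event that the average of $\hat ff$ over the pairs is at least $\epsilon_0/2$. Boundedness gives $\mathbb P(\mathcal X)\ge c$.

Under $\mathbb Q$, the $k$ targets are independent of each other and of the predictions. Hoeffding's inequality gives $\mathbb Q(\mathcal X)\le e^{-ck}$. For small $\delta$, Proposition 4.3 applies with $Q=n^{a'}\log^2n$ and $\Delta=\lceil n^{b+\delta}\rceil$. Since $L\mathcal K=o(k)$, it gives $\mathbb P(\mathcal X)=o(1)$, a contradiction. ∎

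The rest of this section proves the proposition.

### 4.3 Adaptivity costs a polylogarithm per collision

We record the exploration as a forest. The pinned vertices are discovered first, as roots. A queried vertex that is still undiscovered becomes a root. A query tests the untested pairs at its vertex one at a time. An edge to an undiscovered vertex makes that vertex a child. An edge to a discovered vertex is a *collision*. Vertices count as their own ancestors and descendants.

Let $\langle\cdot\rangle$ average over latent vectors generated down the forest by (3). Pinned roots keep their given vectors, and other roots have law $\pi$. By (2),

$$\frac{d\mathbb P}{d\mathbb Q}=\langle\mathcal L\rangle,\qquad\mathcal L=\prod_{\text{collisions }xx'}(1+\xi_x^\top K_{xx'}\xi_{x'}).$$

**Scalar weights.** We replace matrix products by products of numbers, using a separate norm at each vertex. Fix a small constant $\epsilon\in(0,1)$, chosen in Lemma 4.5. At roots set $\Sigma_x=I$. For a child $x$ of $y$, define $\theta_x$ and $\Sigma_x$ by

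$$\theta_x\Sigma_x=(1-\epsilon)K_{yx}^\top\Sigma_yK_{yx}+\epsilon I,\qquad\|\Sigma_x\|=1 .$$

Then $\epsilon\le\theta_x\le1$, $\Sigma_x\succeq\epsilon I$ and $\theta_x\Sigma_x\succeq K_{yx}^\top\Sigma_yK_{yx}$. The vector $\zeta_x=\Sigma_x^{-1/2}\xi_x$ has norm at most $B_1=B/\sqrt\epsilon$. Its conditional mean given $\xi_y$ is $J_x\zeta_y$, for a matrix with $\|J_x\|^2\le\theta_x$.

**An envelope for the posterior.** Set

$$q=\lceil\log^2n\rceil,\qquad\iota=n^{6/q},\qquad\kappa=4B_1^4,\qquad W=8qr\kappa^2 .$$

Give the tree edge above $x$ weight $\iota\theta_x$, and give each collision weight $W$. The weight $\operatorname{wt}(\Gamma)$ of an edge set is the product of its edge weights. For a multiset $A$ of discovered vertices, define

$$Z_A=\Big\langle\mathcal L\bigotimes_{x\in A}\zeta_x\Big\rangle,\qquad V_A=\kappa^{|A|}\sum_\Gamma\operatorname{wt}(\Gamma).$$

The sum runs over sets $\Gamma$ of exposed edges such that $\deg_\Gamma(x)+A(x)\ne1$ at every unpinned $x$, where $A(x)$ is the multiplicity. Thus $Z_\emptyset$ is the likelihood ratio. The quantity $V_\emptyset\ge1$ is a sum over subgraphs with no unpinned leaves.

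**Lemma 4.4.** *At the end of the exploration, $\mathbb E_{\mathbb Q}[Z_\emptyset^2/V_\emptyset]\le2$.*

*Proof.* Condition on $G$, the coins, $\mathcal S$ and the pinned vectors. A step is a discovery or a collision, and the vertices involved in it are now determined by the past. There are at most $n^2$ steps.

Let $\varrho_A=|Z_A|^2/V_A$, with the Euclidean norm on tensors. Set $\varrho_A=0$ if $A$ contains an undiscovered vertex or $V_A=0$. The recursions below show that $V_A=0$ forces $Z_A=0$. We claim that each step satisfies

$$\mathbb E[\varrho_{A,\rm new}^q\mid\text{past}]\le\varrho_A^q+n^{-6}\sum_{A'}\varrho_{A'}^q,\tag{6}$$

where $A'$ runs over a list of at most $3n^2$ multisets that depends only on $A$. It follows that $\sup_A\mathbb E\varrho_A^q\le(1+3n^{-4})^{n^2}\le2$, which proves the lemma.

*Discovery of a child $x$ of $y$.* Nothing changes if $x\notin A$. Otherwise write $A=A'+jx$ with $x\notin A'$. For $j=1$,

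$$|Z_A|^2\le\theta_x|Z_{A'+y}|^2,\qquad V_A=\iota\theta_xV_{A'+y}.$$

For $j\ge2$, (3) shows that the conditional mean of $\zeta_x^{\otimes j}$ is affine in $J_x\zeta_y$. Its constant and linear parts have norm at most $B_1^j$. Therefore

$$|Z_A|^2\le2B_1^{2j}\big(|Z_{A'}|^2+\theta_x|Z_{A'+y}|^2\big),\qquad V_A=\kappa^jV_{A'}+\kappa^{j-1}\iota\theta_xV_{A'+y}.$$

Since $\kappa^{j-1}\ge4B_1^{2j}$ and $\iota\le2$, both cases give $\varrho_{A,\rm new}\le\iota^{-1}\max(\varrho_{A'},\varrho_{A'+y})$. This implies (6), as $\iota^q=n^6$.

*Discovery of a root $x$.* Again write $A=A'+jx$. If $j=1$ and $x$ is unpinned, then $Z_A=0$. Otherwise $|Z_A|^2\le B_1^{2j}|Z_{A'}|^2$ and $V_A=\kappa^jV_{A'}$, which also gives (6).

*A collision $xx'$.* Put $A'=A+x+x'$. The tensor $Z_A$ gains a term $X$, the contraction of $Z_{A'}$ with $\Sigma_x^{1/2}K_{xx'}\Sigma_{x'}^{1/2}$. It has mean zero, and $|X|^2\le r|Z_{A'}|^2$. The envelope gains $v=8qrV_{A'}$, which we may assume is positive. So $|X|^2\le\varrho_{A'}v/(8q)$.

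If $\varrho_A\le\varrho_{A'}/4$, Cauchy–Schwarz gives $\varrho_{A,\rm new}\le\varrho_A+|X|^2/v\le\varrho_{A'}/2$, and (6) follows.

Otherwise $|X|\le t|Z_A|$, where $t^2=v/(2qV_A)$. Then $|Z_A+X|^2\le|Z_A|^2(1+t^2+2X')$ for a mean-zero variable $X'\in[-t,t]$. Convexity and the two-point inequality of Bonami (1970) give

$$\frac{\mathbb E|Z_A+X|^{2q}}{|Z_A|^{2q}}\le\frac{(1+t)^{2q}+(1-t)^{2q}}2\le(1+2qt^2)^q=\Big(\frac{V_A+v}{V_A}\Big)^q.$$

(The middle step is the coefficient bound $\binom{2q}{2i}\le\binom qi(2q)^i$.) Hence the conditional mean of $\varrho_A^q$ does not increase. ∎

By Cauchy–Schwarz, $\mathbb P(\mathcal X\cap\{V_\emptyset\le v\})\le\sqrt{2v\,\mathbb Q(\mathcal X)}$. It remains to prove that

$$\log V_\emptyset\le L\mathcal K\quad\text{with high probability under }\mathbb P.\tag{7}$$

### 4.4 The explored graph has few strong paths

We no longer condition on $G$. Each tested pair is an edge with conditional probability $p$, and each tree observation has conditional law $\mu$. For an ancestor $y$ of $x$, let $\bar U(x,y)$ be the weight of the path between them. For other pairs let it be zero.

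**Lemma 4.5.** *For small $\epsilon$ and some $h=O(\log n)$, the following hold with high probability. All degrees are at most $\log n$, so at most $Q$ vertices are discovered. For every $y$,*

$$\sum_x\bar U(x,y)^\alpha\le L .$$

*Every entry of $\bar U$ is at most $C$, and $\bar U(x,y)\le n^{-3}$ when $x$ is more than $h$ generations below $y$.*

*Proof.* The degree bound is standard. By adding fictitious children, we embed the descendants of $y$ in a Galton–Watson tree with offspring law $\mathrm{Bin}(n,p)$ and independent observations.

Along a descending path with observations $K_1,K_2,\dots$, let $\Theta_t$ be the product of the first $t$ values of $\theta$. Unrolling the recursion for $\Theta_t\Sigma$ and taking norms gives

$$\Theta_t\le\|K_1\cdots K_t\|^2+\epsilon\sum_{i=1}^t\Theta_{i-1}\|K_{i+1}\cdots K_t\|^2 .$$

Choose $\lambda_0<\lambda_1$ with $\Lambda(s)<d\lambda_0^\alpha<d\lambda_1^\alpha<1$. The $L^\alpha$ norm of $\|K_1\cdots K_t\|^2$ is at most $C_1\lambda_0^t$. Take $\epsilon\le(\lambda_1-\lambda_0)/(2C_1)$. Independence, Minkowski's inequality and induction then give $\|\Theta_t\|_{L^\alpha}\le2C_1\lambda_1^t$.

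So the sum of $\Theta^\alpha$ over generation $t$ has mean at most $Ce^{-ct}$, uniformly in $\Sigma_y$. Since $\iota\to1$, Markov's inequality and a union bound give the claim beyond $h$ generations. Within $h$ generations, $\bar U\le\iota^h\Theta\le C\Theta\le C$.

Now fix a generation $m_0$ whose sum $Y$ of $\Theta^\alpha$ has mean at most $1/4$. Let $X$ be the sum over earlier generations, and take a constant $C_2\ge4\,\mathbb EX$. Both sums are bounded by the size of the first $m_0$ generations, which has bounded exponential moments. Thus $\mathbb Ee^{t(X+C_2Y)}\le e^{C_2t}$ for all $0\le t\le t_0$, with $t_0$ a small constant.

Because $\Theta\le1$, induction on blocks of $m_0$ generations gives $\mathbb E\exp(t\sum\Theta^\alpha)\le e^{C_2t}$ for the whole tree. A union bound over $y$ finishes the proof. ∎

We stop the exploration just before it would violate one of these conclusions. With high probability this changes nothing, and we may now use them as deterministic bounds.

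**Truncated weights.** Call $y$ *heavy* if it has more than $\Delta$ descendants within $h$ generations. There are at most $(h+1)Q/\Delta$ heavy vertices. Let $U(x,y)=\bar U(x,y)$ if $x$ is among the first $\Delta$ discovered descendants of $y$ within $h$ generations. Otherwise let $U(x,y)=0$. Hölder's inequality gives

$$pQ\sum_xU(x,y)^2\le LpQ\Delta^{\gamma}\le Ln^{-\delta}.$$

To handle branch points we need a rescaled version. Write $x'\preceq x$ if $x'$ is discovered no later than $x$, and put

$$\tilde U(x,y)=\frac{U(x,y)}{\big(U(x,y)^2+pQ\sum_{x'\preceq x}U(x',y)^2\big)^{1/4}},$$

with $0/0=0$. Row $x$ of both matrices is fixed when $x$ is discovered. The elementary inequality $\sum_ia_i(a_1+\dots+a_i)^{-1/2}\le2(\sum_ia_i)^{1/2}$ gives

$$\tilde U(x,y)^2\le U(x,y),\qquad pQ\sum_x\tilde U(x,y)^2\le Ln^{-\delta/2}.\tag{8}$$

Each collision has two *ends*. We denote an end by the vertex that carries it, and write $\operatorname{ends}(x)$ for the number of ends at $x$. Let $F$ have one row for each end, equal to the row of $\tilde U$ at its vertex. Put $\beta=n^{-\delta/s}$. Split $F=F_{\rm near}+F_{\rm far}$ according to whether $U(x,y)>\beta$. Finally, define

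$$\omega(y)^2=\sum_x(\operatorname{ends}(x)+pQ)\,U(x,y)^2,\qquad Y(y,y')=\omega(y)U(y,y')1_{\{y'\text{ not heavy}\}}.$$

Every end $x$ satisfies

$$U(x,y)\le\sqrt{\omega(y)}\,F(x,y).\tag{9}$$

**Lemma 4.6.** *With high probability, $\max_y\omega(y)$, $\|F\|$ and $\|Y\|$ are at most $L$. Also $\|F_{\rm far}\|^2\le L\beta$ and $pQ\|\tilde U\|^2\le Ln^{-\delta/2}$.*

*Proof.* Split each matrix into $h+1$ parts by the number of generations between row and column. Each part has at most one nonzero entry per row. So the operator norm is at most $h+1$ times the largest column norm. With (8), this handles $\tilde U$.

For adapted variables $0\le X_i\le t$, the exponential supermartingale shows that

$$\sum_iX_i\le2\sum_i\mathbb E[X_i\mid\text{past}]+3t\log n$$

except with probability $n^{-3}$. Apply this to the tests of pairs of discovered vertices. Each vertex takes part in at most $Q$ such tests. For each $y$, the sums over ends of $U(x,y)^2$ and of $F(x,y)^2$ are then at most $L$. The sum of $F_{\rm far}(x,y)^2$ has increments at most $2\beta$, so it is at most $L\beta$.

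For $y'$ not heavy, multiplicativity of $\bar U$ gives

$$\sum_yY(y,y')^2\le(h+1)\sum_x(\operatorname{ends}(x)+pQ)\,\bar U(x,y')^2\le(h+1)(\omega(y')^2+1).\qquad∎$$

**Chains.** A *chain* is a sequence of $j\ge1$ distinct oriented collisions $(x_i,x_i')$. For a parameter $w$, its weight between vertices $y$ and $y'$ is

$$w^jF(x_1,y)\prod_{i<j}(FF^\top)(x_i',x_{i+1})\;F(x_j',y').$$

Let $H_w(y,y')$ be the total weight of all chains. A *closed chain* is a cyclic such sequence, taken up to rotation and reflection, with weight $w^j\prod_{i\bmod j}(FF^\top)(x_i',x_{i+1})$.

**Lemma 4.7.** *Let $w$ be any fixed power of $\log n$. With high probability, $\|H_w\|\le L$, $|H_w1_{\mathcal S}|^2\le L\beta|\mathcal S|$, and the closed chains have total weight at most $1$.*

*Proof.* Write $x\sim x'$ if $U(x,y)$ and $U(x',y)$ both exceed $\beta$ for some $y$. By Lemma 4.5, a vertex has at most $L\beta^{-\alpha}=Ln^{\delta/2}$ such partners. Put $J=\lceil3/\delta\rceil$. We first show that, with high probability, no chain of length $J$ has $x_i'\sim x_{i+1}$ for all $i$.

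Fix the order in which its collisions are exposed. Of the two vertices in each relation, the one belonging to the later collision has at most $Ln^{\delta/2}$ eligible choices. Its eligibility is known when that pair is tested. Each of the other $J+1$ vertices has at most $Q$ choices. Taking conditional expectations in reverse order of exposure bounds the expected number of such chains by

$$J!\,2^Jp^JQ^{J+1}(Ln^{\delta/2})^{J-1}\le Ln^{1-J\delta/2}=o(1).$$

Let $\Pi$ swap the two ends of every collision, and put

$$N=wF_{\rm near}^\top\Pi F_{\rm near},\qquad N'=wF^\top\Pi F-N.$$

Then $\|N\|\le L$ and $\|N'\|\le L\sqrt\beta$. Entrywise, $H_w$ is at most the sum of all nonempty words in $N,N'$ without $J$ consecutive letters $N$. The norms of these words sum to at most

$$\sum_{i\ge0}\Big(\sum_{t<J}\|N\|^t\Big)^{i+1}\|N'\|^i\le L.$$

For the second claim, consider the last letter of a word. We have $|N'1_{\mathcal S}|^2\le L\beta|\mathcal S|$. Also, $|F_{\rm near}1_{\mathcal S}|^2$ is at most $C$ times the number of ends $x$ with $U(x,y)>\beta$ for a pinned root $y$. This number has mean at most $pQ|\mathcal S|Ln^{\delta/2}\le L\beta|\mathcal S|$, and Markov's inequality applies.

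Charge each closed chain to its last exposed collision $xx'$. The total charge is at most $w\,(\tilde U(I+H_w)\tilde U^\top)(x,x')$, computed just before the pair is tested. This quantity only grows with time. The conditional expectations of all charges therefore sum to at most

$$pwQ\|\tilde U\|^2(1+\|H_w\|)\le Ln^{-\delta/2}$$

with high probability. Stop the sum before its conditional expectations exceed this bound, and apply Markov's inequality. ∎

### 4.5 Subgraphs without leaves have small total weight

We now prove (7) on the events above. In this subsection, $L$ also absorbs powers of $W$.

**Step 1: grouping the ends.** Fix a set of $j$ collisions, and let $\Gamma$ be a term of $V_\emptyset$ with exactly these collisions. Its tree edges lie in the union of the ancestral lines of the $2j$ ends. This union splits into at most $4j$ descending paths with no end or branching in their interiors. Since $\Gamma$ has no unpinned leaf, it contains each path entirely or not at all. There are thus at most $16^j$ choices of $\Gamma$, and it suffices to bound the heaviest.

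Process each component of the tree part of $\Gamma$ from the bottom up, counting isolated vertices as components. At each vertex, pair up the ends that are located there or arrive from children. Pass the leftover end, if any, to the parent. Each pair receives a meeting vertex, and all routes are edge-disjoint.

Suppose an end $x''$ is left over at the top. If the top is pinned, make $x''$ a singleton routed to it. Otherwise the component contains a pair, since it has no unpinned leaf. Choose a pair $x,x'$ whose meeting vertex $y$ has least depth. Let $y'$ be the last common ancestor of $y$ and $x''$. No other route uses the path from $y$ to $y'$. Form a *triple located at $y$*, with weight

$$\tau=\bar U(x,y)\,\bar U(x',y)\,\bar U(y,y')\,\bar U(x'',y').$$

Different triples have different locations. The unused tree edges form at most $4j$ descending paths, each of weight at most $C$. Hence $\operatorname{wt}(\Gamma)$ is at most $L^j$ times the product of the group weights.

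**Step 2: removing heavy vertices.** Let $\mathcal R_0$ consist of the heavy vertices and their ancestors within $h$ generations. Let $\mathcal R_1$ also include the children of heavy vertices, so $|\mathcal R_1|\le LQ/\Delta$. Put

$$\sigma=1_{\mathcal S}+1_{\mathcal R_1}+n^{-1}\mathbf 1.$$

If a group has an end more than $h$ generations below its top vertex, its weight is at most $Cn^{-3}$. Break it into singletons, each of weight $(U\sigma)(x)\ge1/n$.

Next, if $y\in\mathcal S\cup\mathcal R_0$ and $x$ is within $h$ generations of $y$, then $\bar U(x,y)\le C(U\sigma)(x)$. This is immediate if $y$ is not heavy. Otherwise, cut the path at $x$ if $x$ is heavy, and at the child of its last heavy vertex if not.

Use this bound for the singletons of Step 1. Use it also to detach $x''$ as a singleton from each triple with $y'\in\mathcal R_0$, dropping the factor $\bar U(y,y')\le C$. Then use it to break up each pair that meets in $\mathcal R_0$.

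In all remaining groups, $\bar U$ equals $U$. By (9), a singleton has weight at most $L(F\sigma)(x)$, and a pair has weight at most $L(FF^\top)(x,x')$. Set $\hat F=F(I+Y^\top)$. Applying (9) to the three ends of a triple gives

$$\tau\le L\,F(x,y)F(x',y)\hat F(x'',y)\le L\,\hat F(x,y)\hat F(x',y)\hat F(x'',y).\tag{10}$$

For any ordering $e,e',e''$ of its ends, we also have

$$\tau\le L\,(FF^\top)(e,e')\,\hat F(e'',y).\tag{11}$$

For $\{e,e'\}=\{x,x'\}$ this follows from (10). For $\{x,x''\}$, use $U(x,y)U(y,y')=U(x,y')$ and (9). The last case is symmetric. In every case, $y$ is an ancestor of $e$ or $e'$ within $h$ generations.

All the factors $16^j$, $W^j$ and $L$ can now be absorbed into one weight $w_1$ per collision, where $w_1$ is a fixed power of $\log n$.

**Step 3: cycles and a forest.** Form the multigraph whose vertices are the groups and whose edges are the collisions. Its degrees are at most three. Remove the edges of a maximal family of edge-disjoint cycles, counting loops and double edges as cycles. These cycles are vertex-disjoint.

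Apply (11) at the triples on the cycles, and (10) at the other triples. The cycles become closed chains. At each of their junctions, there are at most $2h+3$ ways to specify whether it is a triple and where it is located. Let $\mathcal R$ be the set of these locations. Its size is at most the number of collisions on the cycles.

What remains is a forest. Suppress its pairs, so that its edges become chains. Its interior vertices are triples. Its leaves are singletons or triples located in $\mathcal R$. The total weights of chains between two triples, between a triple and a singleton, and between two singletons are bounded respectively by

$$\hat H=(I+Y)H_{w_1}(I+Y^\top),\qquad f=(I+Y)H_{w_1}\sigma,\qquad f_0=\sigma^\top H_{w_1}\sigma .$$

Lemmas 4.6 and 4.7 give $\|\hat H\|\le L$ and $|f|^2+f_0\le L\mathcal K$.

**Step 4: summing the forests.** Choose $z\le1$, the reciprocal of a fixed power of $\log n$, with $z\|\hat H\|\le1/2$. Multiply the weight of each chain by $z$ and that of each singleton by $z^{-2}$. A tree with $l$ leaves and interior degree three has $2l-3$ edges. So the original weight of a forest is at most $z^{-2|\mathcal R|}$ times its modified weight.

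By monotone iteration from zero, there is a vector $g\ge0$ satisfying, coordinatewise,

$$g=\min\{1,\ 1_{\mathcal R}+\psi\},\qquad\psi=z\hat Hg+z^{-1}f.$$

Both $|g|$ and $|\psi|$ are at most $2(\sqrt{|\mathcal R|}+z^{-1}|f|)$. Let $\mathcal R'=\{y:g(y)=1\}\supseteq\mathcal R$. Outside $\mathcal R'$ we have $g=\psi<1$.

Cut the forest at every triple located in $\mathcal R'$. Each resulting piece has its interior triples outside $\mathcal R'$, and its leaves are singletons or lie in $\mathcal R'$. A *branch at $y$* is a chain leaving a triple at $y$, together with everything beyond it in its piece.

The total modified weight of branches at $y$ is at most $\psi(y)$, by induction on height. Indeed, a branch whose first chain ends at a singleton contributes to $z^{-1}f(y)$. If that chain ends at $y'\in\mathcal R'$, the remaining factor is $1=g(y')$. If it ends at a triple $y'\notin\mathcal R'$, the remaining factor sums to at most $\psi(y')^2\le g(y')$.

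Root each piece at a leaf. Pieces with a leaf in $\mathcal R'$ have total modified weight at most $\langle1_{\mathcal R'},\psi\rangle$. The others have total at most $z^{-1}\langle f,g\rangle+z^{-3}f_0$. The sum is at most

$$2\langle g,\psi\rangle+z^{-3}f_0\le16|\mathcal R|+L\mathcal K .$$

A forest is determined by its set of pieces, because triples have distinct locations. The forests therefore have total modified weight at most $\exp(16|\mathcal R|+L\mathcal K)$.

**Step 5: summing the cycles.** Charge the factors $z^{-2|\mathcal R|}$ and $e^{16|\mathcal R|}$, and the choices at the junctions, to the collisions on the cycles. Their weight becomes at most $w_1(2h+3)e^{16}z^{-2}$, which is bounded by a fixed power $w_2$ of $\log n$. Lemma 4.7 with $w=w_2$ gives

$$V_\emptyset\le e^{L\mathcal K}\prod_{\text{closed chains}}(1+\text{weight})\le e^{L\mathcal K+1}.$$

This proves (7), Proposition 4.3 and Theorem 3.1(ii). ∎

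## 5 Examples

### 5.1 Judgments of varying reliability

Let $\xi_v=\pm1$, and let $K$ be uniform on $[-1,1]$. Its sign is a judgment of $M_{uv}$, and its modulus is the reliability of that judgment. Then $\Lambda(s)=d/(s+1)$, and Corollary 3.2 gives the following exponents.

| $d$ | One entry, no preprocessing | Trade-off for $T\le P$ |
|---|---|---|
| $\le5$ | at least $n^{1-o(1)}$ | $P\ge n^{1-o(1)}$ |
| $6$ | $n^{5/6}$ | $PT^{1/5}=n$ |
| $7$ | $n^{3/4}$ | $PT^{1/3}=n$ |
| $9$ | $n^{2/3}$ | $PT^{1/2}=n$ |

Without pruning we would have $\nu=d$ and $\rho=d/3$. The requirement $kS^2\ge n$ would then force at least linear time in every row of the table.

### 5.2 Gaussian noise and synchronization

For a rank-one sign matrix observed as $y_{uv}=\sqrt\lambda M_{uv}+\mathcal N(0,1)$, we have $K=\tanh(\sqrt\lambda\,y)$. Hence $\Lambda(s)=d\,\mathbb E|\tanh(\lambda+\sqrt\lambda\,g)|^s$ for a standard Gaussian $g$.

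In synchronization over a finite group, represent the elements by the vertices of a regular simplex. Suppose each measurement comes with a known random reliability $\lambda$, is correct with probability $\lambda$, and is uniform otherwise. Then $K$ is $\lambda$ times an orthogonal matrix, so $\Lambda(s)=d\,\mathbb E\lambda^s$ for every group.

### 5.3 Ratings of one aspect at a time

Let $\xi_v$ be uniform on the circle of radius $\sqrt2$. Let $K=\pm\frac12ee^\top$, with a fair sign and a known uniform unit vector $e$. All observations have the same norm, yet a path is informative only when consecutive aspects nearly agree. Here $\Lambda(s)=d\,2^{-s}\,\mathbb E|\cos\vartheta|^s$ for a uniform angle $\vartheta$. Prediction in time $n^{1-\Omega(1)}$ is possible exactly when $d>128/3$.

## 6 Conclusion

In balanced low-rank models, the cost of predicting an entry is governed by the critical moment of a product of random matrices. Pruned signatures attain this cost along the whole preprocessing trade-off, and no adaptive algorithm improves the exponents.

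We have not determined the subpolynomial factors, the best error attainable above the boundary, or the degenerate case in which $\Lambda=1$ on an interval. Models whose likelihood ratios have infinite rank, or in which a single row reveals part of its latent vector, also remain open.
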